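# On the local exactness of rank-one penalties for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a large penalty parameter forces all local minimizers of the penalized doubly nonnegative (DNN) relaxation of the quadratic assignment problem (QAP) to have rank one. For each prime $p\ge7$, we construct one instance of order $p^2$ on which this fails, for all parameters and for all differentiable concave penalties that are invariant under relabelling. The obstruction is a high rank vertex of the relaxation, and it survives perturbations of the data. For the usual spectral penalties, including the difference of the nuclear and spectral norms, such a vertex exists in every order $n\ge25$ and attracts the proximal DC algorithm. Moreover, we show that the answer becomes positive, for a suitable penalty, once any one of invariance, concavity and differentiability is given up.

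## 1 Introduction

The quadratic assignment problem (QAP) asks for the cheapest placement of $n$ facilities at $n$ locations when costs are incurred by pairs. In the form of Koopmans and Beckmann [10], it reads
$$\min\{\langle P,APB+C\rangle\mid P\in\Pi\},$$
where $\Pi$ is the set of $n\times n$ permutation matrices and $A,B$ are symmetric. With $Y_P={\rm vec}(P){\rm vec}(P)^T$ and $\overline C=B\otimes A+{\rm Diag}({\rm vec}(C))$, the objective becomes $\langle\overline C,Y_P\rangle$. The doubly nonnegative (DNN) relaxation [15, 20] minimizes this linear function over
$$\Omega=\Omega_n:=\Big\{Y\in\mathcal S^{n^2}_+\ \Big|\ Y\ge0,\ \sum_aY_{ia,ja}=\delta_{ij},\ \sum_iY_{ia,ib}=\delta_{ab},\ \langle E,Y\rangle=n^2\Big\}.$$

Jiang, Zhao and Ding [8] showed that the rank one members of $\Omega$ are exactly the matrices $Y_P$. Let us call a continuous function $\phi:\Omega\to[0,\infty)$ a *penalty* if it vanishes precisely at these matrices, and consider
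$$\min\{f_\rho(Y):=\langle\overline C,Y\rangle+\rho\,\phi(Y)\mid Y\in\Omega\}.\tag{1}$$
In [8], this problem is treated with $\phi(Y)=\|Y\|_*-\|Y\|_2$ by a proximal difference of convex functions algorithm (DCA). For large $\rho$, its *global* minimizers solve the QAP. This was proved in [8] under a calmness hypothesis, which Qian, Pan, Bi and Qi [16] later removed.

The DCA is a local method, however. The result of [8] that its iterates eventually have rank one assumes a Slater condition, which fails here because some entries vanish on all of $\Omega$. We therefore call a penalty *locally exact* if there is $\bar\rho>0$ such that, for all $\overline C\in\mathcal S^{n^2}$ and $\rho>\bar\rho\|\overline C\|$, every *local* minimizer of (1) has rank one. Is the penalty of [8] locally exact? If not, would another natural penalty be?

Related problems suggest a positive answer. Concave penalties for binary programs go back to Raghavachari [17], and on the Birkhoff polytope every local minimizer of a strictly concave function is a permutation matrix. The vertices of the elliptope, that is, the points with a full-dimensional normal cone, have rank one [11]. So do those of the lifted theta body and several of its relatives [5]. Felzenszwalb, Klivans and Paul [6] proved that the attractive fixed points of iterated linear optimization on the elliptope are exactly its vertices.

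In this paper, we shall show that $\Omega$ behaves differently. A *relabelling* is a permutation of the facilities together with a permutation of the locations. Relabellings act orthogonally on $\mathcal S^{n^2}$ and preserve $\Omega$. Consider three properties of a penalty:

- **(P1)** $\phi$ is invariant under relabellings;
- **(P2)** $\phi$ is concave;
- **(P3)** $\phi$ is differentiable at every $Y\in\Omega$ of rank greater than one whose largest eigenvalue is simple.

All three hold for
$$\|Y\|_*-\|Y\|_2,\qquad n^2-\|Y\|^2,\qquad \log\frac{\det(I+Y/\delta)}{1+n/\delta}\ \ (\delta>0),\qquad n-\|{\rm diag}(Y)\|^2.\tag{2}$$
Our main result (Theorem 5) is that, for $n=p^2$ with $p\ge7$ prime, *no locally exact penalty has all three properties, while any two of them are compatible with local exactness*. The negative part holds on a single instance, for all $\rho$ and all such $\phi$ (Theorem 2). The penalties (2) fail for every $n\ge25$ (Theorem 3). On the other hand, an arbitrarily small asymmetric change makes the last of them locally exact (Theorem 4).

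Our examples come from permuting the directions of an affine plane. It is classical that this preserves the intersection numbers of the associated scheme (see [18]). Mančinska, Roberson and Varvitsiotis [12] showed that such algebraic isomorphisms give DNN feasible points. What we add is that these points are vertices of $\Omega$, and that some of them are stationary for all the above penalties at once.

We close this section with some notation. We write $\mathcal S^q$ and $\mathcal S^q_+$ for the symmetric and the positive semidefinite $q\times q$ matrices, and $E$ for a matrix of ones. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Rows and columns of $Y$ are indexed by pairs $z=(i,a)$ of a facility and a location, and $X(Y)$ is the $n\times n$ matrix with entries $X_z=Y_{zz}$. Differentiability on a convex set means that a first order expansion holds within the set. The gradient is taken parallel to the affine hull of the set, which makes it unique. Throughout, $n\ge3$.

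## 2 The high rank vertices of the DNN relaxation

We begin with some standard facts (cf. [15, 20]). Let $\mathcal L_n$ be the affine space of all $Y\in\mathcal S^{n^2}$ such that $X=X(Y)$ has unit row and column sums and
$$Y_{ia,ja}=0\ \ (i\ne j),\qquad Y_{ia,ib}=0\ \ (a\neq b),\qquad \sum_{b'}Y_{z,jb'}=\sum_{j'}Y_{z,j'b}=X_z\ \ \text{for all }z,j,b.\tag{3}$$

**Lemma 1.** *The set $\Omega$ consists of the positive semidefinite, entrywise nonnegative members of $\mathcal L_n$. Moreover,*
$$\|Y-Y_P\|\le4n\big(n-\langle X(Y),P\rangle\big),\qquad Y\in\Omega,\ P\in\Pi.\tag{4}$$

*Proof.* The equations of $\mathcal L_n$ imply those of $\Omega$. Conversely, let $Y\in\Omega$ be the Gram matrix of vectors $g_z$. Nonnegativity gives the zeros in (3), and $X$ is doubly stochastic. Hence the $n$ vectors $\sum_ag_{ia}$ have unit length. Their sum has length $n$, so they all equal one vector $g$. For the same reason $\sum_ig_{ia}=g$ for each $a$. Both sums in (3) therefore equal $\langle g_z,g\rangle=X_z$.

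Let $\delta=n-\langle X,P\rangle$, the mass of $X$ outside the support of $P$. Row $z$ of $Y$ sums to $nX_z$, so the mass of $Y$ outside the support of $Y_P$ is at most $2n\delta$. The entries of $Y$ are at most one, and $Y$ and $Y_P$ have the same total mass. Thus the absolute values of the entries of $Y-Y_P$ sum to at most $4n\delta$. ∎

For the rest of this section, let $p\ge5$ be prime and $n=p^2$. We identify both the facilities and the locations with $V=\mathbb F_p^2$. A *direction* is a one-dimensional subspace of $V$, a *line* is a coset of a direction, and $[u]$ is the direction containing $u\ne0$. A permutation $\tau$ of the $p+1$ directions is *projective* if it is induced by an invertible linear map.

For any permutation $\tau$ of the directions, put
$$S=\{(u,v)\in V\times V\mid u\ne0,\ v\ne0,\ [v]=\tau[u]\},\qquad S^0=S\cup\{0\},$$
so that $|S|=(n-1)(p-1)$. Let $\lambda:V\times V\to\mathbb R$ equal $1$ at the origin, $1/(p-1)$ on $S$, and $0$ elsewhere. Define
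$$(Y_\tau)_{zz'}=\frac{\lambda(z'-z)}{n},\qquad \mu(Y)=\sum_{z'-z\notin S^0}Y_{zz'}.$$

Let $\omega=e^{2\pi\mathrm i/p}$ and $\alpha\wedge u=\alpha_1u_2-\alpha_2u_1$. For $\eta=(\alpha,\beta)\in V\times V$, set $\chi_\eta(u,v)=\omega^{\alpha\wedge u+\beta\wedge v}$. The vectors $\chi_\eta/n$ form an orthonormal basis of $\mathbb C^{n^2}$.

**Lemma 2.** *We have $Y_\tau\chi_\eta=\lambda(\eta)\chi_\eta$ for all $\eta$. Hence $Y_\tau\in\Omega$, its largest eigenvalue is simple, and its rank is $1+(n-1)(p-1)$.*

*Proof.* The matrix $Y_\tau$ is translation invariant, so $\chi_\eta$ is an eigenvector. Its eigenvalue is
$$\frac1n\Big(1+\frac1{p-1}\sum_L(p\mathbf 1_{\alpha\in L}-1)(p\mathbf 1_{\beta\in\tau L}-1)\Big),$$
where $L$ runs over the directions. The sum equals $(p+1)(p-1)^2$ if $\eta=0$, equals $p^2-p+1$ if $\eta\in S$, and equals $-(p-1)$ otherwise. So the eigenvalue is $\lambda(\eta)$.

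Each $u\neq0$ has exactly $p-1$ partners $v$ with $(u,v)\in S$, and vice versa. Thus $Y_\tau\in\mathcal L_n$, and Lemma 1 applies. ∎

If $\tau$ is induced by a linear map $R$, then $Y_\tau$ is the average of the matrices $Y_P$ over the permutations $x\mapsto cRx+a$. We shall show that in all other cases $Y_\tau$ is a vertex. To this end, we need the prime case of the Carlitz–McConnel theorem [4, 13]: *if all difference quotients $(h(x)-h(y))/(x-y)$ of a map $h:\mathbb F_p\to\mathbb F_p$ lie in a proper subgroup of $\mathbb F_p^*$, then $h$ is affine.*

**Lemma 3.** *Suppose that $\tau$ is not projective.*

*(i) Let $L_*$ be a direction. If $g:V\setminus L_*\to V$ satisfies $g(\alpha)-g(\alpha')\in\tau[\alpha-\alpha']$ for all $\alpha\ne\alpha'$, then $g$ is constant.*

*(ii) Join $\eta=(\alpha,\beta)$ and $\eta'=(\alpha',\beta')$ in $S$ when $[\alpha]\ne[\alpha']$ and $\eta-\eta'\in S$. The resulting graph is connected.*

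*Proof.* Choose bases in the two copies of $V$ separately so that $L_*$ and $\tau L_*$ are vertical; in (ii), take any $L_*$. Then $\tau$ acts on the finite slopes by a permutation $t$ of $\mathbb F_p$. This permutation is not affine, since $k\mapsto ck+d$ is induced by $(x,y)\mapsto(x,dx+cy)$.

(i) The hypothesis for vertical differences gives $g(x,y)=(g_1(x),g_2(x,y))$. For distinct nonzero $x,x'$, it gives
$$g_2(x,y)-g_2(x',y')=t\Big(\frac{y-y'}{x-x'}\Big)\big(g_1(x)-g_1(x')\big).$$
Suppose that $g_1(x)\ne g_1(x')$. Taking $y=(x-x')k$ and $y'=-(x-x')l$, we see that $t(k+l)$ is a function of $k$ plus a function of $l$. Then $t(k+1)-t(k)$ is constant and $t$ is affine, a contradiction. Hence $g_1$ is constant, and by the displayed equation so is $g_2$.

(ii) For $h=(x,a)$ in the group $T=(\mathbb F_p^*)^2$ and $k\in\mathbb F_p$, put
$$\eta_k(h)=\big((x,xk),(a,a\,t(k))\big),\qquad\eta_\infty(h)=\big((0,x),(0,a)\big).$$
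These are all the elements of $S$. For $k\ne l$, let $d_{kl}=(k-l,\,t(k)-t(l))\in T$. Since $\eta_k(h)-\eta_l(h)=\eta_\infty(hd_{kl})$, the element $\eta_k(h)$ is adjacent to both $\eta_l(h)$ and $\eta_\infty(hd_{kl})$. So, for fixed $h$, all the elements $\eta_k(h)$ and $\eta_\infty(hd_{kl})$ lie in one component. It is therefore enough to show that the subgroup $H$ generated by the quotients $d_{kl}/d_{k'l'}$ equals $T$.

This subgroup projects onto the first factor of $T$. If $H\neq T$, then $D=\{c\mid(1,c)\in H\}$ is thus a proper subgroup of $\mathbb F_p^*$. The elements $d_{k+1,l+1}/d_{kl}$ show that all difference quotients of the map $t(k)\mapsto t(k+1)$ lie in $D$. By the Carlitz–McConnel theorem, this map is affine. It has no fixed point, so it is a translation. Then $t$ is affine, a contradiction. ∎

**Theorem 1.** *There is an absolute constant $\kappa$ such that, for every prime $p\ge5$ and every $\tau$ that is not projective,*
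$$\|Y-Y_\tau\|\le\kappa\,n^{3/2}\mu(Y)\qquad\text{for all }Y\in\Omega.$$

*Proof.* Put $\varepsilon=\mu(Y)/n$ and $\widehat Y(\eta,\eta')=n^{-2}\chi_\eta^*Y\chi_{\eta'}$. The matrix $\widehat Y$ is positive semidefinite, has trace $n$, and satisfies $\widehat Y(0,0)=1$. All constants implied by $O(\cdot)$ in this proof are absolute.

Computing $\langle Y_\tau,Y\rangle$ in the two bases, we get
$$1+\frac1{p-1}\sum_{\eta\in S}\widehat Y(\eta,\eta)=1+\frac{n^2-n-\mu(Y)}{n(p-1)}.$$
Consequently,
$$\sum_{\eta\in S}\widehat Y(\eta,\eta)=n-1-\varepsilon,\qquad\sum_{\eta\notin S^0}\widehat Y(\eta,\eta)=\varepsilon.\tag{5}$$

Fix $\xi=(\alpha_0,\beta_0)$ and define
$$F(\eta):=\widehat Y(\eta,\eta-\xi)=\frac1{n^2}\sum_{z,z'}\chi_\eta(z'-z)\,\overline{\chi_\xi(z')}\,Y_{zz'}.$$
For a line $\ell$, write $F(\alpha,\ell)=\sum_{\beta\in\ell}F(\alpha,\beta)$. We shall use three properties of $F$.

First, (3) gives $Y\chi_\eta=0$ when exactly one of the two components of $\eta$ is zero. Hence
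$$F(0,\beta)=0\ \ (\beta\ne0),\qquad F(\alpha,0)=0\ \ (\alpha\ne0),\qquad F(\alpha_0,\beta)=0\ \ (\beta\ne\beta_0).\tag{6}$$

Second, $2|F(\eta)|\le\widehat Y(\eta,\eta)+\widehat Y(\eta-\xi,\eta-\xi)$. By (5),
$$\sum_{\eta\notin S^0,\ \eta-\xi\notin S^0}|F(\eta)|\le\varepsilon.\tag{7}$$

Third, for every direction $L$,
$$|F(\alpha,\ell)-F(\alpha',\ell)|\le\varepsilon\qquad\text{if }\alpha-\alpha'\in L\text{ and }\ell\text{ is a coset of }\tau L.\tag{8}$$
Indeed, with $z'-z=(u,v)$, the coefficient of $Y_{zz'}$ in this difference is
$$n^{-2}\,\overline{\chi_\xi(z')}\,\big(\omega^{\alpha\wedge u}-\omega^{\alpha'\wedge u}\big)\sum_{\beta\in\ell}\omega^{\beta\wedge v}.$$
Its modulus is at most $2p/n^2\le1/n$. It vanishes unless $u\notin L$ and $v\in\tau L$, and in that case $(u,v)\notin S^0$. This proves (8).

*Case 1: $\xi\ne0$.* We claim that $F=O(p\varepsilon)$ everywhere. Exchanging facilities with locations and $\tau$ with $\tau^{-1}$ if necessary, we may assume that $\alpha_0\ne0$. Put $L_*=[\alpha_0]$ and $c=F(0,0)$.

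Let $\alpha\notin L_*$. The lines $\ell_1=\tau[\alpha]$ and $\ell_2=\beta_0+\tau[\alpha-\alpha_0]$ are not parallel; call their common point $g(\alpha)$. By (7), the sum of $|F(\alpha,\beta)|$ over $\beta\notin\ell_1\cup\ell_2$ is at most $\varepsilon$.

If $\beta\in\ell_2\setminus\ell_1$, the line $\ell$ through $\beta$ parallel to $\ell_1$ misses $0$ and meets $\ell_1\cup\ell_2$ only at $\beta$. By (6)–(8),
$$F(\alpha,\beta)=F(\alpha,\ell)+O(\varepsilon)=F(0,\ell)+O(\varepsilon)=O(\varepsilon).$$
If $\beta\in\ell_1\setminus\ell_2$, we use the line through $\beta$ parallel to $\ell_2$, which misses $\beta_0$, and compare $\alpha$ with $\alpha_0$. Thus $F(\alpha,\beta)=O(\varepsilon)$ for all $\beta\ne g(\alpha)$.

Moreover, $F(\alpha,\ell_1)=F(0,\ell_1)+O(\varepsilon)=c+O(\varepsilon)$. Therefore, for all $\alpha\notin L_*$ and all lines $\ell$,
$$F(\alpha,g(\alpha))=c+O(p\varepsilon),\qquad F(\alpha,\ell)=c\,\mathbf 1_{g(\alpha)\in\ell}+O(p\varepsilon).\tag{9}$$

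Next, we show that $c=O(p\varepsilon)$. If $g$ is constant, its value lies in $\tau[\alpha]$ for every $\alpha\notin L_*$, so it is $0$. The bound then follows from (6) and (9). If $g$ is not constant, Lemma 3(i) gives $\alpha\ne\alpha'$ outside $L_*$ such that the line $g(\alpha)+\tau[\alpha-\alpha']$ misses $g(\alpha')$. The bound then follows by applying (8) and (9) to this line. This proves the claim for $\alpha\notin L_*$.

Finally, let $\alpha\in L_*$ and let $\ell$ be a coset of $\tau L$. Apply (8) with $\alpha'=0$ if $L=L_*$, and with some $\alpha'\in(\alpha+L)\setminus L_*$ otherwise. In both cases $F(\alpha,\ell)=O(p\varepsilon)$. The claim now follows from the identity
$$pF(\alpha,\beta)=\sum_{\ell\ni\beta}F(\alpha,\ell)-\sum_{\beta'\in V}F(\alpha,\beta'),$$
whose right-hand side consists of $2p+1$ line sums.

*Case 2: $\xi=0$.* Let $\eta=(\alpha,\beta)$ and $\eta'=(\alpha',\beta')$ be adjacent in the graph of Lemma 3(ii). The line $\beta+\tau[\alpha-\alpha']$ meets $\tau[\alpha]$ only at $\beta$, and meets $\tau[\alpha']$ only at $\beta'$. Hence (7) and (8) give $F(\eta)=F(\eta')+O(\varepsilon)$.

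The graph is connected and has fewer than $p^3$ nodes. By (5), the mean of $F$ on $S$ is $1/(p-1)-\varepsilon/|S|$. It follows that $F=1/(p-1)+O(p^3\varepsilon)$ on $S$.

Combining the two cases with (5) and Lemma 2, we obtain
$$\|Y-Y_\tau\|^2=O\big(n^4p^2\varepsilon^2+p^9\varepsilon^2+\varepsilon^2\big)=O\big(n^3\mu(Y)^2\big).\qquad∎$$

We now turn $Y_\tau$ into the solution of a relaxed QAP. Number the directions $L_0,\dots,L_p$. Let $C=0$, and let $A$ and $B$ have zero diagonal and entries
$$A_{xx'}=k\ \text{ if }[x-x']=L_k,\qquad B_{aa'}=p-l\ \text{ if }[a-a']=\tau L_l.\tag{10}$$

**Proposition 1.** *Suppose that $\tau$ is not projective, and put $Y^*=Y_\tau$ and $\gamma=1/(4\kappa n^{3/2})$. If $\|\overline C-B\otimes A\|\le\gamma$, then*
$$\langle\overline C,Y-Y^*\rangle\ge\gamma\|Y-Y^*\|\qquad\text{for all }Y\in\Omega.\tag{11}$$
*In particular, $Y_\tau$ is a vertex of $\Omega$.*

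*Proof.* Let $N_{kl}$ be the sum of the entries $Y_{xa,x'a'}$ with $[x-x']=L_k$ and $[a-a']=\tau L_l$. By (3), all row and column sums of $N$ equal $n(p-1)$, and $\mu(Y)=\sum_{k\ne l}N_{kl}$. Hence $\langle B\otimes A,Y\rangle=\sum k(p-l)N_{kl}$ differs from $\frac12\sum(k-l)^2N_{kl}$ by a constant. The latter sum vanishes at $Y^*$, so Theorem 1 gives
$$\langle B\otimes A,Y-Y^*\rangle\ge\tfrac12\mu(Y)\ge2\gamma\|Y-Y^*\|.$$
Now (11) follows from the Cauchy–Schwarz inequality. ∎

## 3 The invariant concave penalties

In this section, we shall choose $\tau$ so that no invariant concave penalty can decrease to first order at $Y_\tau$. The averaging step below is an instance of the principle of symmetric criticality [14].

Let $p\ge7$ be prime. Identify $V$ with the field $\mathbb F_{p^2}$, and let $\theta$ generate its multiplicative group. The directions are $L_k=\theta^k\mathbb F_p$, where $k$ is taken modulo $p+1$. Since $p+1>6$, there is a unit $s\not\equiv\pm1$ modulo $p+1$; for $p=7$ we may take $s=3$. Define
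$$\tau_j(L_k)=L_{sk+j},\qquad j=0,\dots,p.$$

**Lemma 4.** *The permutation $\tau_0$ is not projective. Moreover, there is a group $\Gamma$ of relabellings fixing $Y_{\tau_0}$ such that every $\Gamma$-invariant member of $\Omega$ is a convex combination of relabelled copies of $Y_{\tau_0}$.*

*Proof.* Write $m_\zeta$ for multiplication by $\zeta$, viewed as an $\mathbb F_p$-linear map. Its eigenvalues are $\zeta$ and $\zeta^p$. If a linear map $R$ induced $\tau_0$, then $Rm_\theta R^{-1}$ and $m_{\theta^s}$ would act in the same way on the directions. Hence $Rm_\theta R^{-1}=m_{c\theta^s}$ for some $c\in\mathbb F_p^*$. Comparing eigenvalues gives $c\theta^s\in\{\theta,\theta^p\}$, that is, $s\equiv\pm1$ modulo $p+1$. This is excluded.

Let $\Gamma$ be generated by the translations of $V\times V$, the maps $(x,a)\mapsto(cx,c'a)$ with $c,c'\in\mathbb F_p^*$, and the map $(x,a)\mapsto(\theta x,\theta^sa)$. This group fixes every $Y_{\tau_j}$.

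Let $Y\in\Omega$ be $\Gamma$-invariant. Then $Y_{zz'}$ depends only on $(u,v)=z'-z$. It equals $1/n$ when $u=v=0$, and it vanishes when exactly one of $u,v$ is zero. When $[u]=L_k$ and $[v]=L_l$, it depends only on $j=l-sk$ modulo $p+1$; write this value as $t_j/(n(p-1))$.

We have $t_j\ge0$, and (3) gives $\sum_jt_j=1$. Thus $Y=\sum_jt_jY_{\tau_j}$. Finally, $Y_{\tau_j}$ is obtained from $Y_{\tau_0}$ by the relabelling $(x,a)\mapsto(x,\theta^ja)$. ∎

**Theorem 2.** *Let $n=p^2$ with $p\ge7$ prime. Let $A,B,Y^*,\gamma$ be as in Proposition 1 with $\tau=\tau_0$, and let $\|\overline C-B\otimes A\|\le\gamma$. Suppose that the penalty $\phi$ satisfies (P1) and (P2) and is differentiable at $Y^*$. Then, for every $\rho\ge0$, the matrix $Y^*$ is a strict local minimizer of (1), of rank $1+(n-1)(p-1)$.*

*Proof.* Let $G=\nabla\phi(Y^*)$. For every relabelling $g$, concavity and invariance give
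$$\langle G,gY^*-Y^*\rangle\ge\phi(gY^*)-\phi(Y^*)=0.$$
Since $\Gamma$ fixes both $\phi$ and $Y^*$, it fixes $G$. Hence $\langle G,Y\rangle$ does not change when $Y\in\Omega$ is replaced by its average over $\Gamma$. By Lemma 4, this average is a convex combination of the matrices $gY^*$. Therefore
$$\langle\nabla\phi(Y^*),Y-Y^*\rangle\ge0\qquad\text{for all }Y\in\Omega.\tag{12}$$
Together with (11), this yields
$$f_\rho(Y)-f_\rho(Y^*)\ge\gamma\|Y-Y^*\|-\rho\cdot o(\|Y-Y^*\|),$$
which is positive for all $Y\neq Y^*$ in $\Omega$ close enough to $Y^*$. ∎

**Remark 1.** The neighbourhood on which $Y^*$ is optimal may shrink as $\rho$ grows, so Theorem 2 does not conflict with the global exactness results of [8, 16]. Note also that the diagonal and the leading eigenvector of $Y^*$ are constant vectors. Rounding either of them therefore favours no permutation over another.

## 4 Extensions

In this section, we shall extend the obstruction to other orders and to tighter relaxations.

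**Arbitrary orders.** Consider penalties of the form
$$\phi(Y)=\Phi(Y)+\sum_zh(Y_{zz}),\tag{13}$$
where $\Phi$ is concave on $\mathcal S^{n^2}_+$ and depends only on the eigenvalues, and $h$ is concave and differentiable on $[0,1]$. All the penalties in (2) have this form.

**Theorem 3.** *For every $n\ge25$, there are nonnegative integer data $A,B,C$, a number $\gamma>0$, and a matrix $Y^*\in\Omega_n$ of rank $97$ with a simple largest eigenvalue, such that:*

*(i) inequality (11) holds whenever $\|\overline C-B\otimes A-{\rm Diag}({\rm vec}(C))\|\le\gamma$;*

*(ii) inequality (12) holds for every penalty (13) for which $\Phi$ is differentiable at $Y^*$.*

*Consequently, for all such $\overline C$ and $\phi$ and all $\rho\ge0$, the matrix $Y^*$ is a strict local minimizer of (1).*

*Proof.* Take $p=5$ and $m=25$, and let $\tau$ transpose two directions. It is not projective, since it fixes the other four. Let $A_0,B_0$ be the matrices (10). Index the facilities and the locations by $V\cup K$, where $|K|=r=n-m$. Put
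$$X^*=\tfrac1mE\oplus I_r,\qquad x^*={\rm vec}(X^*),\qquad Y^*=x^*(x^*)^T+\Delta,$$
where $\Delta$ equals $Y_\tau-E/m^2$ on the principal submatrix indexed by $V\times V$ and is zero elsewhere.

By Lemma 2, $\Delta x^*=0$, and $Y^*$ has the simple eigenvalue $r+1$, the eigenvalue $1/4$ with multiplicity $96$, and otherwise the eigenvalue $0$. It is nonnegative and lies in $\mathcal L_n$, with $X(Y^*)=X^*$. Hence $Y^*\in\Omega_n$.

(i) Let $Z_0$ be the set of zero positions of $X^*$. Take $A=A_0\oplus0$ and $B=B_0\oplus0$. Let $C$ equal a large integer $M$ on $Z_0$ and zero elsewhere. For $Y\in\Omega_n$, put $\nu=\sum_{z\in Z_0}X_z$, and let $Y'$ be the principal submatrix of $Y$ indexed by $V\times V$. Implied constants now depend on $n$, but not on $Y$ or $M$.

By (3), the rows and columns of $Y$ indexed by $Z_0$ are $O(\nu)$. It follows that $X_{ii}=1+O(\nu)$ and $Y_{z,ii}=X_z+O(\nu)$ for $i\in K$. Hence
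$$\|Y-Y^*\|=O(\|Y'-Y_\tau\|+\nu).\tag{14}$$
It also follows that $Y'$ satisfies the equations of $\mathcal L_m$ up to $O(\nu)$. Its projection $\widetilde Y$ onto $\mathcal L_m$ is thus within $O(\nu)$ of $Y'$. In particular, the entries and eigenvalues of $\widetilde Y$ are at least $-O(\nu)$.

Let $\overline Y$ be the average of the rank one members of $\Omega_m$. It is positive in every entry not required to vanish in (3). It is also positive definite on the span of the vectorized permutation matrices. This span consists of the matrices whose row and column sums are all equal, so by (3) it contains the range of $\widetilde Y$.

For a suitable constant $c$, the matrix $(\widetilde Y+c\nu\overline Y)/(1+c\nu)$ therefore lies in $\Omega_m$, and it is within $O(\nu)$ of $Y'$. Applying Proposition 1 to it, we find $\gamma_0>0$ such that
$$\langle B\otimes A+{\rm Diag}({\rm vec}(C)),Y-Y^*\rangle\ge\gamma_0\|Y'-Y_\tau\|-O(\nu)+M\nu.$$
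For large $M$, (14) shows that the right-hand side is at least $2\gamma\|Y-Y^*\|$ for some $\gamma>0$. This proves (i).

(ii) Let $Q_1,Q_2,Q_3$ be the spectral projectors of $Y^*$ for the eigenvalues $r+1$, $1/4$ and $0$. The gradient $G=\nabla\Phi(Y^*)$ commutes with every orthogonal matrix that commutes with $Y^*$. Thus $G=g_1Q_1+g_2Q_2+g_3Q_3$.

By concavity, $\langle G,UY^*U^T-Y^*\rangle\ge0$ for every orthogonal $U$. Letting $U$ exchange two eigenvectors, we get $g_1\le g_2\le g_3$. Since the trace is constant on $\Omega_n$,
$$\langle G,Y-Y^*\rangle=(g_2-g_1)\langle Q_1,Y^*-Y\rangle+(g_3-g_2)\langle Q_3,Y\rangle.$$
The last term is nonnegative. Every doubly stochastic matrix $D$ satisfies $\langle X^*,D\rangle\le r+1$, and by (3) row $z$ of $Y$ is $X_z$ times such a matrix. Hence
$$(x^*)^TYx^*\le(r+1)\langle X^*,X\rangle\le(r+1)^2=(x^*)^TY^*x^*,$$
so the first term is nonnegative as well.

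Finally, $h'$ is nonincreasing. In each row, $X^*$ is therefore supported on the smallest entries of the matrix $(h'(X^*_z))_z$. This gives $\sum_zh'(X_z^*)(X_z-X_z^*)\ge0$ and proves (12). The last assertion follows as in Theorem 2. ∎

**Cutting planes.** Brixius [3] recently tightened the DNN bound by regional triangle inequalities, each of which involves three facilities or three locations. No cut of this kind removes the local minimizer of Theorem 2.

**Proposition 2.** *The matrix $Y_\tau$ satisfies every linear inequality that is valid for all $Y_P$ and involves only three facilities, or only three locations.*

*Proof.* Given distinct facilities $x_1,x_2,x_3$, consider the triples of locations with $(x_i-x_j,a_i-a_j)\in S$ for all $i\ne j$. Such triples exist: take three points of a suitable line if the $x_i$ are collinear, and a triangle with the prescribed side directions otherwise.

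The set of these triples is invariant under the maps $a\mapsto ca+a_0$ with $c\neq0$, which act transitively on the ordered pairs of any given direction. Choose a triple uniformly at random and extend $x_i\mapsto a_i$ to a permutation $P$. Then the expectation of $Y_P$ agrees with $Y_\tau$ on all entries that involve only $x_1,x_2,x_3$. The argument for locations is the same. ∎

## 5 The DCA for the penalized problem

We now return to $\phi(Y)=\|Y\|_*-\|Y\|_2$. Since $\|Y\|_*=n$ on $\Omega$, the proximal DCA of [8], with a parameter $\rho_k\ge0$ that may vary, takes the form
$$Y^{k+1}=\mathop{\rm argmin}_{Y\in\Omega}\Big\{\langle\overline C-\rho_kW^k,Y\rangle+\frac1{2\sigma}\|Y-Y^k\|^2\Big\},\qquad W^k\in\partial\|\cdot\|_2(Y^k).\tag{15}$$
A natural strategy is to start with a small parameter and raise it until the rank drops to one. The next result shows that this can fail from every starting point. Its proof follows the usual finite termination argument at sharp minima (cf. [7]).

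**Proposition 3.** *Let $\overline C,Y^*,\gamma$ be as in Theorem 2 or Theorem 3, and let $\sigma>0$.*

*(i) For each $\rho\geq0$ there is a neighbourhood $\mathcal U$ of $Y^*$ such that, if $Y^k\in\mathcal U$ and $\rho_k\le\rho$, then $Y^j=Y^*$ for all $j>k$, whatever the later parameters are.*

*(ii) Let $k_0>8n^2/(\sigma\gamma)^2$ be an integer, and suppose that $\rho_k\le\gamma/2$ for $k<k_0$. Then, for every $Y^0\in\Omega$, we have $Y^j=Y^*$ for all $j\ge k_0$.*

*Proof.* Put $D=Y^{k+1}-Y^*$. Testing the optimality condition of (15) at $Y^*$ and using (11), we get
$$\gamma\|D\|\le\rho_k\langle W^k,D\rangle+\sigma^{-1}\langle Y^k-Y^{k+1},D\rangle.\tag{16}$$

The spectral norm is continuously differentiable near $Y^*$. By (12), its gradient $W^*$ at $Y^*$ satisfies $\langle W^*,D\rangle\le0$. Hence
$$\gamma\|D\|\le\big(\rho_k\|W^k-W^*\|+\sigma^{-1}\|Y^k-Y^*\|\big)\|D\|.$$
This forces $D=0$ when $\rho_k\le\rho$ and $Y^k$ is close to $Y^*$. When $Y^k=Y^*$, it forces $D=0$ for every $\rho_k$. This proves (i).

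For (ii), note that $\|W^k\|\le1$. If $\rho_k\le\gamma/2$, then (16) gives $\langle Y^k-Y^{k+1},D\rangle\ge\frac12\sigma\gamma\|D\|$. If $D\ne0$, it follows that $\|Y^k-Y^{k+1}\|\ge\sigma\gamma/2$, and so
$$\|Y^k-Y^*\|^2\ge\|Y^{k+1}-Y^*\|^2+(\sigma\gamma/2)^2.$$
Since $\|Y^0-Y^*\|^2\le2n^2$, the iterates reach $Y^*$ within $k_0$ steps. By (i), they stay there. ∎

## 6 The locally exact penalties

In this section, we shall show that each of (P1)–(P3) is needed for the obstruction. Dividing (1) by $\rho$, we see that $\phi$ fails to be locally exact if and only if there are $\overline C_j\to0$ such that each function $\langle\overline C_j,\cdot\rangle+\phi$ has a local minimizer $Y_j$ on $\Omega$ of rank greater than one.

We first give up differentiability, and then concavity. With $q=n^4$, define
$$\phi_1(Y)=n-\max_{P\in\Pi}\langle X(Y),P\rangle,\qquad\phi_2(Y)=\Big(\sum_{P\in\Pi}\|Y-Y_P\|^{-q}\Big)^{-1/q},$$
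where $\phi_2(Y_P):=0$. Both are penalties; for $\phi_1$ this follows from (4).

The choice of $\phi_2$ borrows the idea of Earnshaw's theorem that a subharmonic potential has no interior maximum. We shall also use the known fact that *the affine hull of $\{Y_P\mid P\in\Pi\}$ is $\mathcal L_n$* (see [9] and [1, Lemma 4]).

**Proposition 4.** *The penalty $\phi_1$ satisfies (P1) and (P2), the penalty $\phi_2$ satisfies (P1) and (P3), and both are locally exact.*

*Proof.* Only local exactness needs an argument. Suppose that $\phi_1(Y)>0$, and let $P$ attain the maximum in its definition. By (4), passing from $Y$ to $Y+t(Y_P-Y)$ changes $f_\rho$ by at most $t(4n\|\overline C\|-\rho)\phi_1(Y)$. So $\phi_1$ is locally exact with $\bar\rho=4n$.

Suppose that $\phi_2$ is not locally exact. Take $\overline C_j$ and $Y_j$ as above, and assume without loss of generality that $Y_j\to Y_\infty$. With $d_P=\|Y-Y_P\|$, we have
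$$\nabla\phi_2(Y)=\sum_{P\in\Pi}\Big(\frac{\phi_2(Y)}{d_P}\Big)^{q+1}\frac{Y-Y_P}{d_P}.$$
If $Y_\infty=Y_P$, then $\nabla\phi_2(Y_j)=(Y_j-Y_P)/\|Y_j-Y_P\|+o(1)$. For large $j$, the feasible direction $Y_P-Y_j$ is then a descent direction at $Y_j$, which is impossible.

Hence $Y_\infty$ has rank greater than one. Then $\nabla\phi_2(Y_\infty)=c(Y_\infty-Z)$, where $c>0$ and $Z$ is a convex combination of all the $Y_P$ with positive weights. Since these matrices affinely span $\mathcal L_n$, the point $Z$ lies in the relative interior of $\Omega$. In the limit, the first order conditions at $Y_j$ give $\langle\nabla\phi_2(Y_\infty),Z-Y_\infty\rangle\ge0$. Thus $Y_\infty=Z$ and $\nabla\phi_2(Y_\infty)=0$.

At this critical point, the Hessian of $\phi_2$ on $\mathcal L_n$ is a negative multiple of the Hessian of $\sum_Pd_P^{-q}$. The latter has trace
$$q\,(q+2-\dim\mathcal L_n)\sum_Pd_P^{-q-2}>0.$$
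For large $j$, therefore, $Y_j$ is a relative interior point at which the Hessian of $\phi_2$ has negative trace. This contradicts its local minimality. ∎

It remains to give up invariance. For $w\in\mathcal W:=(-\frac12,\frac12)^{n^2}$, let
$$\psi_w(X)=\sum_zX_z(1-X_z)(1+w_zX_z).$$
The $z$-th summand has second derivative $2(w_z-1)-6w_zX_z$, which is negative on $[0,1]$. Together with (4), this shows that $Y\mapsto\psi_w(X(Y))$ is a concave polynomial penalty. For $w=0$ it is the last penalty in (2), which is not locally exact when $n\ge25$.

We shall show that generic weights behave differently. As in [2], genericity will come from semialgebraic geometry, but here one choice of $w$ must serve all cost matrices. We use quantifier elimination, semialgebraic choice, the monotonicity theorem and $C^1$ cell decomposition (see [19]). The following observation is standard, and we include its proof for the reader's convenience.

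**Lemma 5.** *Let $J$ be an open interval and let $u:J\times(0,\varepsilon_0)\to\mathbb R$ be semialgebraic. Suppose that $u_0(t)=\lim_{\varepsilon\downarrow0}u(t,\varepsilon)$ is finite on $J$. Then, after decreasing $\varepsilon_0$ and passing to a subinterval of $J$, the functions $u$ and $u_0$ are $C^1$, and $\partial_tu(t,\varepsilon)\to u_0'(t)$ for every $t\in J$.*

*Proof.* The $C^1$ assertion follows from cell decomposition. For each integer $j\ge1$, consider the semialgebraic sets
$$T_j^\pm=\{t\in J\mid\pm(\partial_tu(t,\varepsilon)-u_0'(t))>1/j\ \text{ for all }0<\varepsilon<\varepsilon_0/j\}.$$
If one of them contained an interval $[t_1,t_2]$ with $t_1<t_2$, then integrating over it and letting $\varepsilon\downarrow0$ would give $0\ge(t_2-t_1)/j$. So these sets are finite.

By the monotonicity theorem, $\partial_tu(t,\varepsilon)$ has a limit in $[-\infty,\infty]$ for each $t$. The set where this limit differs from $u_0'(t)$ is semialgebraic and lies in the countable union of the $T_j^\pm$. It is therefore finite, and we pass to a subinterval that avoids it. ∎

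**Theorem 4.** *For every $n\ge3$, the penalty $\psi_w(X(\cdot))$ is locally exact for all $w\in\mathcal W$ outside the zero set of a nonzero polynomial with rational coefficients. In particular, it is locally exact whenever the entries of $w$ are algebraically independent over $\mathbb Q$.*

*Proof.* Let $\mathcal B$ be the set of weights for which local exactness fails. Thus $w\in\mathcal B$ if and only if, for every $\varepsilon>0$, there are $\overline C$ with $\|\overline C\|\le\varepsilon$ and a local minimizer $Y$ of $\langle\overline C,\cdot\rangle+\psi_w(X(\cdot))$ on $\Omega$ with $\psi_w(X(Y))>0$. This is a first order formula with rational coefficients. By quantifier elimination, it suffices to show that $\mathcal B$ has empty interior.

Suppose that $\mathcal B$ contains an open ball $\mathcal U$. Choose witnesses $\overline C(w,\varepsilon)$ and $Y(w,\varepsilon)$ semialgebraically on $\mathcal U\times(0,1)$. Since $\Omega$ is compact, the limit $Y_0(w)=\lim_{\varepsilon\downarrow0}Y(w,\varepsilon)$ exists and is semialgebraic. Put $X_0(w)=X(Y_0(w))$. After replacing $\mathcal U$ by a smaller ball, we may assume that $X_0$ is $C^1$ and has a constant support $\Sigma$.

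First, $X_0(w)$ is not a permutation matrix $P$. Indeed, the $z$-th summand of $\psi_w$ has derivative $1$ at $0$ and derivative $-1-w_z<0$ at $1$. Hence, for doubly stochastic $X$ near $P$,
$$\langle\nabla\psi_w(X),P-X\rangle\le-\tfrac12\big(n-\langle X,P\rangle\big).$$
If $X_0(w)=P$, then by (4) the direction $Y_P-Y(w,\varepsilon)$ would be a descent direction for all small $\varepsilon<1/(8n)$.

Next, the first order conditions at $Y(w,\varepsilon)$ give, in the limit, $\langle\nabla\psi_w(X_0(w)),P-X_0(w)\rangle\ge0$ for all $P\in\Pi$. Let $\mathcal D$ be the space of matrices supported in $\Sigma$ with zero row and column sums. By Birkhoff's theorem, $\mathcal D\ne\{0\}$ and
$$\langle\nabla\psi_w(X_0(w)),D\rangle=0\qquad\text{for all }D\in\mathcal D,\ w\in\mathcal U.\tag{17}$$

We claim that $X_0$ is not constant on $\mathcal U$. Suppose that it has the constant value $X$, and fix a nonzero $D\in\mathcal D$. Differentiating (17) with respect to $w_z$ gives $X_z(2-3X_z)D_z=0$. Thus $X_z=2/3$ whenever $D_z\ne0$. Some row of $D$ has two nonzero entries, so the corresponding row sum of $X$ is at least $4/3$. This is impossible, and the claim follows.

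Hence there is a segment $t\mapsto w(t)$ in $\mathcal U$ along which $\dot X_0:=\frac{d}{dt}X_0(w(t))$ never vanishes. Apply Lemma 5 to each entry of $Y(w(t),\varepsilon)$, and then to each entry of its $t$-derivative. We obtain a point $t_0$ near which these curves are $C^2$ for all small $\varepsilon$, and at which their first two derivatives converge to those of $Y_0(w(t))$.

Put $\bar w=w(t_0)$. Each of the curves lies in $\Omega$, so the function
$$t\mapsto\langle\overline C(\bar w,\varepsilon),Y(w(t),\varepsilon)\rangle+\psi_{\bar w}\big(X(Y(w(t),\varepsilon))\big)$$
has a local minimum at $t_0$. Its second derivative there is nonnegative. Letting $\varepsilon\downarrow0$ and using $\|\overline C(\bar w,\varepsilon)\|\le\varepsilon$, we get
$$\langle\nabla\psi_{\bar w}(X_0),\ddot X_0\rangle+\langle\dot X_0,\nabla^2\psi_{\bar w}(X_0)\dot X_0\rangle\ge0\qquad\text{at }t=t_0.$$
The first term vanishes by (17), because $\ddot X_0\in\mathcal D$. The second is negative, because the Hessian is negative definite and $\dot X_0\ne0$. This contradiction proves the theorem. ∎

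Theorems 2 and 4 and Proposition 4 together give our main result.

**Theorem 5.** *Let $n=p^2$, where $p\ge7$ is prime. No penalty satisfying (P1), (P2) and (P3) is locally exact. For any two of these properties, there is a locally exact penalty satisfying both.*

## 7 Conclusion

This paper showed that the global exactness of the usual rank-one penalties for the QAP has no local counterpart. The DNN relaxation has high rank vertices that remain strict local minimizers for every parameter and every invariant concave penalty differentiable there. Small perturbations of the data do not remove them, whereas a generic small perturbation of the diagonal penalty $n-\|{\rm diag}(Y)\|^2$ makes that penalty locally exact.

Three questions remain open. We do not know whether Theorem 2 extends to all large orders, since Theorem 3 covers only the penalties (13). We have not determined the smallest order in which $\|Y\|_*-\|Y\|_2$ fails to be locally exact. Finally, the proof of Theorem 4 gives no bound on the threshold $\bar\rho$, and such a bound would be needed to use $\psi_w$ in computations.
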